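# Time-delay Induced Extremum Seeking in Several Dimensions: Loss of Exploration and Exact Convergence Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic extremum seeking algorithm of Dimitrieski, Reyer, Belabbas and Ebenbauer scales the dither of each coordinate by the corresponding entry of a momentum state. We ask whether this adaptation keeps all coordinates explored, and show that it need not. For Gaussian and other continuous dithers, without filter memory or regularization, the algorithm converges almost surely on smooth strongly convex functions. Its worst-case number of correct digits after $k$ steps is of exact order $k$, $\sqrt k$, $\log^2k$ and $\log k$ in dimensions $2$, $3$, $4$ and $n\ge5$, respectively. Almost every quadratic problem is essentially this slow. For binary dither with filter memory, the unregularized algorithm can converge to a non-minimizer. In the slow and the non-convergent cases, no choice of the regularization constant restores global exponential practical convergence.

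## I. Introduction

Extremum seeking (ES) algorithms minimize a function from measurements of its values. They learn the gradient by adding a dither to the decision variable, and they make progress only in directions that the dither excites. With prescribed amplitudes, excitation of all directions is ensured by design. When the algorithm adapts the amplitudes itself, it becomes a property of the closed loop.

Our starting point is the algorithm of [1], which correlates increments of the objective function with a delayed random dither and stores the result in a state $y_k$. The dither amplitude is $|y_k|+\varepsilon$. The analysis in [1] concerns global exponential practical convergence for scalar quadratic problems. A multidimensional version, with amplitude $|y_k^i|+\varepsilon$ in coordinate $i$, is only simulated. Its analysis and the use of Gaussian dither are proposed there for future work.

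We ask *how this algorithm divides its exploration among the coordinates*. The main contribution is an answer for a memoryless filter, which is the centre of the parameter range in [1, Theorem 1]. The logarithms of the amplitude ratios perform random walks that ignore the objective function. The algorithm therefore becomes a coordinate descent method whose sweeps get longer and longer. We count these sweeps and prove that they determine the convergence order, from above and from below. A second result shows that, with filter memory, one coordinate can suppress the others permanently.

Other methods with one evaluation per step have multidimensional guarantees, for example residual feedback [2], [3] and SPSA with state-dependent exploration [4]. They use one amplitude for all coordinates, so the present effect cannot occur. For evolution strategies, random walks of a logarithmic step size [5] and premature convergence to local optima [6] are known. We are not aware of an earlier result giving the four orders above.

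Our proofs borrow three ideas. These are the shifted iterate used for heavy-ball methods [7], the finite path length of unrestricted products of projections [8], of which we prove a stochastic analogue, and Herman's use of subharmonicity to bound matrix products from below [9].

Section II states the results, Section III illustrates them, and Section IV discusses what remains open. All proofs are in the Appendix.

*Notation:* Superscripts denote entries or subvectors, $\odot$ is the entrywise product, $\mathrm{abs}$ is the entrywise absolute value, and $\mathbf 1$ is the vector of ones. Positive constants $c,C$ are independent of $k$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$.

## II. Problem Statement and Main Results

To minimize $J:\mathbb R^n\to\mathbb R$, $n\ge2$, consider the system

$$
\begin{aligned}
x_{k+1}&=x_k-\rho y_k+w_k\odot a_k,\qquad a_k:=\mathrm{abs}(y_k)+\varepsilon\mathbf 1,\\
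y_{k+2}&=(1-\beta)y_{k+1}+\kappa\,\frac{w_k\odot a_k}{\|a_k\|^2}\big(J(x_{k+1})-J(x_k)\big),
\end{aligned}\tag{1}
$$

with $\rho,\kappa>0$, $\beta\in(0,1]$, $\varepsilon\ge0$ and initial data $x_0,y_0,y_1$. This is system (9) of [1], with $\kappa=\psi\sqrt\chi$, after multiplying $y$ and $\varepsilon$ by $\sqrt\psi$ and dividing $\rho$ by $\sqrt\psi$.

**Setup 1.** The entries $w_k^i$ are i.i.d., and either

(a) they have a bounded symmetric density, variance one and a finite sixth moment, or

(b) they equal $\pm1$ with equal probability.

**Assumption 1.** $J$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu<L$. Its minimizer is $x^*$.

In [1], $\varepsilon$ prevents division by zero and is set to $10^{-7}$. We first take $\varepsilon=0$ and return to $\varepsilon>0$ in Corollary 1. Under Setup 1(a) the system is then still well defined. Indeed, level sets of $J$ have measure zero, so if $y_0,y_1$ have no zero entries, almost surely no $y_k$ has one.

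We measure the error and the expected number of correct digits by

$$\mathcal E_k:=\|x_k-x^*\|+\|y_k\|+\|y_{k+1}\|,\qquad R_k:=-\mathbb E[\log\mathcal E_k],$$

and we define, for $k\ge2$,

$$\phi_2(k):=k,\quad\phi_3(k):=\sqrt k,\quad\phi_4(k):=\log^2k,\quad\phi_n(k):=\log k\ \ (n\ge5).$$

**Theorem 1.** *Let Setup 1(a) hold, $\beta=1$, $\varepsilon=0$, and fix $y_0,y_1$ without zero entries. There is $\kappa_0>0$, depending only on $n$, $\rho$ and the dither law, such that the following holds whenever $\kappa L\le\kappa_0$.*

1. *Under Assumption 1, $\mathcal E_k\to0$ almost surely, and*
$$R_k\ge c\,\phi_n(k)-\log(C\mathcal E_0)\qquad(k\ge2),$$
*where $c,C$ are the same for all such $J$ and all $x_0$.*
2. *For every $k\ge2$, there is a quadratic problem satisfying Assumption 1 and $\|x_0-x^*\|\le1$ for which $R_k\le C\phi_n(k)$.*
3. *Let $J(x)=\frac12x^\top Hx$. For Lebesgue-almost every $(H,x_0)$ with $0\prec H\prec LI$,*
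$$0<\liminf_{k\to\infty}\frac{R_k}{\phi_n(k)}<\infty\qquad\text{and}\qquad R_k=\phi_n(k)^{1+o(1)}.$$

The orders can be explained as follows. In (1), $|y^i_{k+2}|$ equals $|w_k^i||y_k^i|$ times a factor common to all $i$. Up to a common shift, the logarithmic amplitudes are thus random walks. The delay creates two independent families, one for even and one for odd times, and typically only the leader of each family is explored.

Exploring all coordinates at once therefore requires $n-2$ near ties. One tie occurs about $\sqrt k$ times. Two ties correspond to the origin of a planar walk, and moving around the origin suffices. This happens about $\log^2k$ times, in agreement with Spitzer's winding law [10]. If more ties are required, all coordinates get a turn only about once per doubling of time.

The second result concerns the binary dither of [1].

**Theorem 2.** *Let Setup 1(b) and Assumption 1 hold, $\beta,\rho\in(0,1)$ and $\varepsilon=0$. Suppose that*

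$$(1+\rho)\sum_{j\ge2}|\partial_jJ(x_0)|<(1-\rho)\,\partial_1J(x_0),\tag{2}$$

*and let $\bar x$ minimize $J$ on the line through $x_0$ parallel to the first axis. For every $\delta>0$, all sufficiently small $\kappa$, and all $y_0,y_1$ with*

$$0<\max_j|y_l^j|=y_l^1\le\kappa\,\partial_1J(x_0),\qquad l=0,1,$$

*the sequence $x_k$ converges to a point within $\delta$ of $\bar x$ with probability at least $1-\delta$.*

**Corollary 1.** *Let $J(x)=\frac12x^\top Hx$. Take parameters and initial data either as in Theorem 1(3) with $n\ge3$, or as in Theorem 2 with $\delta<\min(1,\|\bar x\|)$. Now let $\varepsilon>0$ be arbitrary. There are no $C$ and $q\in(0,1)$ such that the trajectories from $(sx_0,sy_0,sy_1)$ satisfy*

$$\mathbb E[\mathcal E_k^2]\le C(q^ks^2+1)\qquad\text{for all }k\ge0,\ s\ge1.$$

## III. Examples

Theorem 1 covers Gaussian and uniform dithers. The worst-case number of steps needed to bring the geometric mean error $e^{-R_k}$ below $\delta$ is as follows.

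| Dimension | Number of steps |
|---|---|
| $2$ | $\Theta(\log(1/\delta))$ |
| $3$ | $\Theta(\log^2(1/\delta))$ |
| $4$ | $\exp\Theta(\sqrt{\log(1/\delta)})$ |
| $n\ge5$ | $\delta^{-\Theta(1)}$ |

The theorem also covers a binary dither whose amplitude has an arbitrarily small uniform jitter. For exactly binary dither, with $\beta=1$ and $\varepsilon=0$, the amplitude ratios are two-periodic, and Lemma 1 below gives exponential convergence. For $n\ge3$, any such jitter destroys it.

For Theorem 2, take

$$H=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad x_0=(2,-1),\qquad y_0=y_1=\kappa(1,1).$$

Here $\nabla J(x_0)=(3,0)$, so (2) holds for every $\rho<1$. Both coordinates start with equal amplitude. For small $\kappa$, the iterates nevertheless stop near $(1/2,-1)$ with high probability, while $x^*=0$.

The three-dimensional simulation in [1] uses binary dither, $\beta=0.93$ and, in our normalization, $\rho=2.5$. It lies outside both theorems.

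## IV. Conclusions and Outlook

We have identified two ways in which the step size adaptation of [1] loses exploration:

i) random drift of the amplitude ratios, which produces four convergence orders depending on the dimension, and

ii) reinforcement of one coordinate by the filter, which can produce a wrong limit.

Both suggest that a multidimensional design should keep the amplitude ratios bounded. Our exact orders are restricted to $\beta=1$ and $\varepsilon=0$. The exact settling time for $\varepsilon>0$ and the remaining parameter ranges are open. We also expect, without proof, that each additional unit of delay shifts the hierarchy by one dimension.

## V. Appendix

### A. Auxiliary Results

Throughout this subsection $\varepsilon=0$. Put $\xi_k^i:=w_k^i\operatorname{sgn}(y_k^i)$, with $\operatorname{sgn}0:=1$. By symmetry, $\xi_k$ has the law of $w_k$ and is independent of $\mathcal F_k:=\sigma(w_0,\dots,w_{k-1})$. The variables $x_k,y_k,y_{k+1}$ are $\mathcal F_k$-measurable, and $\mathbb E_k$ denotes expectation given $\mathcal F_k$.

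Write $y_k=\eta_kv_k$ with $\eta_k\in\mathbb R$ and $\|v_k\|=1$. Set $u_k:=\xi_k\odot v_k$ and $b_k:=u_k-\rho v_k$. Then (1) becomes

$$
\begin{gathered}
x_{k+1}=x_k+\eta_kb_k,\qquad y_{k+2}=(1-\beta)y_{k+1}+\kappa s_ku_k,\\
s_k:=\int_0^1b_k^\top\nabla J(x_k+t\eta_kb_k)\,dt.
\end{gathered}\tag{3}
$$

This recursion also makes sense when $\eta_k=0$. Define

$$
\begin{gathered}
z_k:=x_k-\rho y_k-\tfrac\rho\beta y_{k+1},\qquad g_k:=\nabla J(z_k),\qquad D_k:=\|v_k\odot g_k\|^2,\\
K_k:=\eta_k^2+\eta_{k+1}^2,\qquad V_k:=J(z_k)-\inf J+2L\eta_k^2+\tfrac{3L}\beta\eta_{k+1}^2.
\end{gathered}
$$

Under Assumption 1, $V_k\asymp\mathcal E_k^2$. The first lemma shows that $V_k$ decreases according to the explored part of the gradient.

**Lemma 1.** *Let $J$ be bounded below with $L$-Lipschitz gradient. There is $\kappa_0$, depending only on $n,\rho,\beta$ and the dither law, such that for $\kappa L\le\kappa_0$,*

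$$\mathbb E_kV_{k+1}\le V_k-\tfrac{\rho\kappa}4D_k-\tfrac L2K_k,\qquad\mathbb E_k|J(z_{k+1})-J(z_k)|\le C(D_k+K_k).$$

*Proof.* Until the last sentence, constants are independent of $\kappa$ and $L$. By (3),

$$z_{k+1}-z_k=\big(\eta_k-\tfrac{\rho\kappa}\beta s_k\big)u_k,\qquad|s_k-b_k^\top g_k|\le CL(1+\|\xi_k\|)^2\sqrt{K_k}.$$

Moreover, $\mathbb E_ku_k=0$, $\mathbb E_k\|u_k\|^2=1$, $\mathbb E_k(u_k^\top g_k)^2=D_k$ and $(b_k^\top g_k)^2\le\|\xi_k-\rho\mathbf 1\|^2D_k$. Young's inequality and the sixth moment give

$$\mathbb E_k[s_ku_k^\top g_k]\ge\tfrac12D_k-CL^2K_k,\qquad\mathbb E_k[s_k^2(1+\|u_k\|^2)]\le C(D_k+L^2K_k).$$

By smoothness of $J$ and convexity of the square,

$$|J(z_{k+1})-J(z_k)-g_k^\top(z_{k+1}-z_k)|\le L\big(\eta_k^2+\tfrac{\rho^2\kappa^2}{\beta^2}s_k^2\big)\|u_k\|^2,$$

$$\eta_{k+2}^2\le(1-\beta)\eta_{k+1}^2+\kappa^2s_k^2\|u_k\|^2/\beta.$$

Together these yield

$$\mathbb E_kV_{k+1}-V_k\le-\tfrac{\rho\kappa}{2\beta}D_k-LK_k+C\kappa L^2K_k+CL\kappa^2(D_k+L^2K_k).$$

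This proves the first claim for small $\kappa L$. The second follows from the same estimates and the Cauchy–Schwarz inequality. ∎

For the rest of this subsection, let Setup 1(a) hold, $\beta=1$ and $\kappa L\le\kappa_0$. We choose signs so that

$$v_{k+2}=u_k/\|u_k\|,\qquad\eta_{k+2}=\kappa\|u_k\|s_k.$$

Then $(v_k)$ depends only on $v_0,v_1$ and $(\xi_k)$. We have $|v_k^i/v_k^j|=\exp(S_k^i-S_k^j)$, where

$$S_l^i:=\log|v_l^i|\ \ (l=0,1),\qquad S_{k+2}^i:=S_k^i+\log|\xi_k^i|-\mathbb E\log|\xi_k^i|.$$

Even and odd times give $2n$ independent random walks. Their steps are centred, with positive variance and finite third moment.

The *gap* of coordinate $i$ is $\Gamma_k^i:=\max_jS_k^j-S_k^i$. It satisfies

$$e^{-\Gamma_k^i}/\sqrt n\le|v_k^i|\le e^{-\Gamma_k^i}.$$

Call $i$ *active* at time $k$ if $\Gamma_k^i\le1$, and let $T_i$ be its first active time. For a nonempty index set $\mathcal I$, put $\tau^{\mathcal I}:=1+\max_{i\in\mathcal I}T_i$. The interval $[0,\tau^{\mathcal I})$ is the first *$\mathcal I$-sweep*, and later ones are defined by restarting. For $\mathcal I=\{1,\dots,n\}$ we simply say *sweep*. Sweeps start at $0=\tau_0<\tau_1<\cdots$, and $N_k:=\max\{m:\tau_m\le k\}$.

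We use the following consequence of Donsker's theorem and the full support of Wiener measure.

**(S)** Fix a continuous $f:[0,1]\to\mathbb R^{2n}$ with $f(0)=0$. There are $c,r_0$ such that, from any stopping time $k$ and for every integer $r\ge r_0$, the following has conditional probability at least $c$. The increments of the $2n$ walks over their next $t$ steps stay entrywise within $r/20$ of $rf(t/r^2)$, for all $t\le r^2$.

We describe $rf$ by successive raisings and lowerings of walks, each followed by a pause, so that all moves finish before time $k+2r^2$. Only finitely many paths are used, and we take a common large $r_0$.

**Lemma 2.** *$T_i$ is almost surely finite, and $\Lambda_i:=\sum_{k\le T_i}|v_k^i|$ satisfies $\mathbb E\Lambda_i^3\le C$, uniformly in $v_0,v_1$.*

*Proof.* Suppose that $\Gamma_k^i\le r$ with $r\ge r_0$. Raising walk $i$ by $2r$ makes it active. By (S), this happens before time $k+2r^2$ with probability at least $c$. Repeating such trials shows that $T_i<\infty$.

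Let $O_r$ count the times $k\le T_i$ with $\Gamma_k^i\le r$. The same trials give $\mathbb P(O_r>2r^2m)\le(1-c)^m$, so $\|O_r\|_{L^3}\le Cr^2$. The claim follows from $\Lambda_i\le O_{r_0}+\sum_{r>r_0}e^{1-r}O_r$. ∎

The next result is the source of the four orders.

**Proposition 1.** *For fixed $v_0,v_1$ and all large $k$, $\mathbb EN_k\asymp\phi_n(k)$.*

*Proof.* Put $\Delta_k:=1+\max_i\min(\Gamma_k^i,\Gamma_{k+1}^i)$. We estimate its distribution, and then bound $\mathbb EN_k$ from both sides.

*Step 1: distribution of $\Delta_k$.* Let $k$ be large and $r_0\le r\le\sqrt k$. By the Berry–Esseen theorem, $S_k^i$ lies in a given interval of length $r$ with probability at most $Cr/\sqrt k$. The probability is at least $cr/\sqrt k$ if the interval lies in $[-4\sqrt k,4\sqrt k]$. We claim that

$$\mathbb P(\Delta_k\le r)\asymp(r/\sqrt k)^{n-2},\qquad 2r_0\le r\le\sqrt k.\tag{4}$$

If $\Delta_k\le r$, the coordinates split into two classes, whose walks are within $r$ of each other at time $k$ and at time $k+1$, respectively. Condition on one walk of each nonempty class. At least $n-2$ other independent walks must then lie in given intervals of length $2r$. Summing over the splittings proves the upper bound.

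For the lower bound, require coordinate 1 to lead at time $k$. At time $k+1$, require $S^1\le0\le S^2\le\sqrt k$ and $S^i-S^2\in[0,r/2]$ for $i\ge3$.

*Step 2: upper bound.* Let a sweep start at $\tau$, and put $r=\lfloor\Delta_\tau\rfloor$. If $r\ge r_0$, apply (S) with $f=0$. With probability at least $c$, one coordinate stays inactive and $\Delta_l\le2r$ throughout $[\tau,\tau+2r^2)$. The sum of $\Delta_l^{-2}$ over the sweep is then at least $1/2$. If $r<r_0$, its first term is at least $r_0^{-2}$.

Every sweep thus collects at least $c$ with conditional probability at least $c$. Only one sweep started by time $k$ is unfinished, so

$$\mathbb EN_k\le C\Big(1+\sum_{l<k}\mathbb E\Delta_l^{-2}\Big).$$

Summing (4) over dyadic $r$ shows that $\mathbb E\Delta_l^{-2}$ is $O(1)$, $O(l^{-1/2})$, $O(l^{-1}\log l)$ and $O(l^{-1})$ for $n=2$, $3$, $4$ and $n\ge5$, respectively. Hence $\mathbb EN_k\le C\phi_n(k)$.

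*Step 3: lower bound for $n\ne4$.* Call an interval *complete* if every coordinate is active somewhere in it. Such an interval contains the last step of the sweep in which it begins.

If $\Delta_l\le r$, treat the coordinates in turn, raising both walks of a coordinate by $2r$ and lowering them again. By (S) and (4), the interval $[l,l+2r^2)$ is complete with probability at least $c(r/\sqrt l)^{n-2}$. For $n=2,3$, sum over disjoint intervals with $r=2r_0$. For $n\ge5$, use the disjoint intervals with $l=4^j$ and $r=2^j$. In each case $\mathbb EN_k\ge c\phi_n(k)$.

*Step 4: lower bound for $n=4$.* Here all scales contribute. For large even $l$ and dyadic $r\in[r_0,\sqrt l]$, let $\mathcal A(l,r)$ be the event that:

- at time $l$, $S^3,S^4\le S^2$ and $S^1-S^2\in[r,2r]$;
- at time $l+1$, $S^1,S^2\le S^4$ and $S^3-S^4\in[r,2r]$;
- afterwards, in the sense of (S), the even walk 2 is raised by $3r$, and then the odd walk 4 is raised by $3r$.

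The interval estimates of Step 1 give $\mathbb P(\mathcal A(l,r))\ge cr^2/l$. On this event, $[l,l+2r^2)$ is complete. Before the second move, both gaps of coordinate 4 are at least $0.9r$. After the first move, the same holds for coordinate 1. Each coordinate always has one gap of at most $2.1r$. Thus $r/2\le\Delta_t\le3r$ throughout the interval.

Assign each occurring pair $(l,r)$ to a time $t\in[l,l+2r^2)$ that is the last step of a sweep. A given $t$ receives at most three values of $r$, because $r\in[\Delta_t/3,2\Delta_t]$. For each of them it receives at most $r^2$ values of $l$. Therefore

$$3N_k\ge\sum_{l\le k/3}\sum_r r^{-2}\mathbf 1_{\mathcal A(l,r)}.$$

Each large even $l$ contributes at least $c(\log l)/l$ in expectation, and the sum is at least $c\log^2k$. ∎

We next show that each sweep contracts $V$, however long it lasts.

**Lemma 3.** *Let $J$ depend only on $x^{\mathcal I}$, be $\mu$-strongly convex in these variables, and have $L$-Lipschitz gradient. There is $q\in(0,1)$, independent of $J$ and of the initial data, such that $\mathbb EV_{\tau^{\mathcal I}}\le qV_0$.*

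*Proof.* Write $\tau=\tau^{\mathcal I}$. Scaling the states by $s$ and replacing $J$ by $s^2J(\cdot/s)$ preserves (3), $\mu$ and $L$. We may therefore assume $V_0=1$. Set

$$\sigma^2:=\mathbb E\sum_{k<\tau}(D_k+K_k).$$

Lemma 1 and optional stopping give $\mathbb EV_\tau\le1-c\sigma^2$. It suffices to bound $\sigma$ from below, and we may assume $\sigma\le1$.

Order the numbers $|g_0^i|$, $i\in\mathcal I$, as $m_1\le\dots\le m_{|\mathcal I|}$, and put $m_0=0$. We claim that

$$m_{j+1}^2\le C(m_j^2+\sigma),\qquad 0\le j<|\mathcal I|.\tag{5}$$

Let $B\subseteq\mathcal I$ consist of the coordinates of rank greater than $j$. Let $T$ be the first $k$ with $\sum_{l<k}\|v_l^B\|^2\ge\theta:=e^{-2}/n$. Then $T\le\tau$ and $\sum_{l<T}\|v_l^B\|^2\in[\theta,2]$. Define

$$M:=\max_{k<T}\|z_k^B-z_0^B\|,\qquad Z:=\max_{k<T}\|z_k^{\mathcal I}-z_0^{\mathcal I}\|,\qquad W:=\sum_{k<\tau}|J(z_{k+1})-J(z_k)|.$$

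For $k<T$, the Cauchy–Schwarz inequality gives

$$\|x_k^B-x_0^B\|^2\le2\sum_{l<\tau}\eta_l^2\|\xi_l-\rho\mathbf 1\|^2.$$

Since $\|z_k-x_k\|^2\le CK_k$, it follows that $\mathbb EM^2\le C\sigma^2$. Lemma 1 gives $\mathbb EW\le C\sigma^2$. Strong convexity at $z_0$ implies

$$\tfrac\mu2Z^2\le W+\|g_0\|M+\sqrt n\,m_jZ.$$

As $\|g_0\|^2\le2LV_0=2L$, we obtain $\mathbb EZ^2\le C(\sigma+m_j^2)$.

For $i\in B$ and $k<T$, we have $m_{j+1}^2\le2(g_k^i)^2+2L^2Z^2$. Multiplying by $(v_k^i)^2$ and summing gives

$$\theta m_{j+1}^2\le2\sum_{k<\tau}D_k+4L^2Z^2.$$

Taking expectations proves (5).

Iterating (5) yields $\|g_0\|^2\le C\sigma$. Since $K_0\le\sigma^2$, we conclude that $1=V_0\le\|g_0\|^2/(2\mu)+3LK_0\le C\sigma$. ∎

The converse bound is more delicate, because one long sweep can gain many digits through a cancellation. To control this, we allow complex Hessians. For $A\in\mathbb C^{\mathcal I\times\mathcal I}$, consider the linear system with state $Y_k=(G_k,\eta_k,\eta_{k+1})$ given by

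$$G_{k+1}=G_k+\eta_kAb_k^{\mathcal I},\qquad\eta_{k+2}=\tfrac\kappa2\|u_k\|(b_k^{\mathcal I})^\top(G_k+G_{k+1}).\tag{6}$$

For real $A\succ0$ and real initial data, this is (3) with $J=\frac12(x^{\mathcal I})^\top Ax^{\mathcal I}$ and $G_k=Ax_k^{\mathcal I}$.

Put $\ell_k:=|\eta_k|+|\eta_{k+1}|$. Call $A$ *tame* if $\mathbb E\sum_k\ell_k\le C\|Y_0\|$ for all complex $Y_0$, uniformly in $v_0,v_1$.

Suppose that $A$ is tame and that an $\mathcal F_{k+1}$-measurable term $f_k$ is added to $Y_{k+1}$ at each step. By superposition, every stopping time $T$ satisfies

$$\mathbb E\sum_{k\le T}\ell_k\le C\Big(\|Y_0\|+\mathbb E\sum_{k<T}\|f_k\|\Big).\tag{7}$$

Let $A_{(i)}$ be $A$ without row and column $i$. Deleting $G^i$ from a solution of (6) gives a solution for $A_{(i)}$ with additional terms. Each of these contains the factor $b_k^i$, and

$$\|f_k\|\le C(1+\|\xi_k\|)^3|v_k^i|\,\|Y_k\|.$$

Hence, if $A_{(i)}$ is tame, the solutions of (6) satisfy

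$$\mathbb E\sum_{k\le T}\ell_k\le C\Big(\|Y_0\|+\mathbb E\sum_{k<T}|v_k^i|\,\|Y_k\|\Big).\tag{8}$$

**Lemma 4.** *Every real symmetric $A$ with $0\prec A\preceq LI$ has a complex neighbourhood of tame matrices with a common constant.*

*Proof.* We first show that $A$ itself is tame, by induction on $|\mathcal I|$. For $\mathcal I=\emptyset$ we have $\eta_k=0$ for $k\ge2$.

In the induction step we may take $Y_0$ real, by linearity. Then $V_k\asymp\|Y_k\|^2$ is a nonnegative supermartingale. Thus $\mathbb P(\sup_kV_k>tV_0)\le1/t$, which implies $\mathbb E\sup_k\|Y_k\|^{3/2}\le C\|Y_0\|^{3/2}$. By (8), Hölder's inequality and Lemma 2,

$$\mathbb E\sum_{k<\tau^{\mathcal I}}\ell_k\le\sum_{i\in\mathcal I}\mathbb E\sum_{k\le T_i}\ell_k\le C\sum_{i\in\mathcal I}\Big(\|Y_0\|+\mathbb E\big[\Lambda_i\sup_k\|Y_k\|\big]\Big)\le C\sqrt{V_0}.$$

Apply this at the start of each $\mathcal I$-sweep. By Lemma 3 the resulting bounds form a geometric series, so $A$ is tame.

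A solution for $A+E$, with $\|E\|\le1$, is a solution for $A$ with additional terms satisfying $\|f_k\|\le C\|E\|(1+\|\xi_k\|)^3\ell_k$. Use (7) with deterministic $T$. For small $\|E\|$, the last term can be absorbed into the left side. Letting $T\to\infty$ finishes the proof. ∎

**Lemma 5.** *Let $A$ range over a bounded subset of $\mathbb C^{n\times n}$ on which all $A_{(i)}$ are tame with a common constant. Let $X_k=(x_k,\eta_k,\eta_{k+1})$ obey $x_{k+1}=x_k+\eta_kb_k$ and (6) with $G_k=Ax_k$. Then, for fixed $v_0,v_1$ and uniformly in $A$,*

$$\mathbb E\log\|X_k\|\le\log\|X_0\|+C\phi_n(k).$$

*Proof.* We divide time into epochs of bounded growth and compare them with sweeps. By (8), for each $i$ and each stopping time $T$,

$$\mathbb E\max_{k\le T}\|X_k\|\le C_1\Big(\|X_0\|+\mathbb E\sum_{k<T}|v_k^i|\,\|X_k\|\Big).$$

Let $T_i'$ be the first $k$ with $\sum_{l\le k}|v_l^i|\ge1/(2C_1)$. It is finite, since $i$ is active infinitely often. Take $T=\min(T_i',t)$, absorb the last term and let $t\to\infty$. This gives $\mathbb E\max_{k\le T_i'}\|X_k\|\le2C_1\|X_0\|$.

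The first epoch is $[0,\sigma_1)$ with $\sigma_1:=1+\max_iT_i'$. Summing over $i$ and taking one more step shows that

$$\mathbb E\max_{k\le\sigma_1}\|X_k\|\le C_2\|X_0\|$$

for some $C_2\ge1$. Define $\sigma_0=0<\sigma_1<\cdots$ by restarting, and let $N_k'$ count the epochs starting before $k$. Then $C_2^{-\min(m,N_k')}\|X_{\min(\sigma_m,k)}\|$ is a supermartingale in $m$. Taking $m=k$ and using Jensen's inequality gives

$$\mathbb E\log\|X_k\|\le\log\|X_0\|+(\log C_2)\,\mathbb EN_k'.$$

Over each epoch, the sum of $|v_l^i|$ is at least $1/(2C_1)$ for every $i$. Apply this to the coordinate activated last in the first sweep. At most $1+2C_1\sum_i\Lambda_i$ epochs start in that sweep. By Lemma 2, the conditional expected number of epochs starting in any sweep is therefore bounded. Hence $\mathbb EN_k'\le C(1+\mathbb EN_k)$, and Proposition 1 completes the proof. ∎

The last auxiliary result is a standard estimate from potential theory.

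**Lemma 6.** *Let $U\subset\mathbb C$ be a bounded domain containing $[0,\lambda]$. There is $C$ such that every subharmonic $h\le0$ on $U$ satisfies $\int_0^\lambda|h(t)|\,dt\le C|h(\lambda)|$.*

*Proof.* Assume $h(\lambda)>-\infty$. The Riesz decomposition [11, Section 4.5] gives

$$-h(z)=P(z)+\int g_U(z,a)\,d\nu(a),$$

where $P\ge0$ is harmonic, $\nu$ is a positive measure and $g_U$ is the Green function. Choose a domain $U_1\supset[0,\lambda]$ with compact closure in $U$.

For $t\in[0,\lambda]$, Harnack's inequality gives $P(t)\le CP(\lambda)$. It also gives $g_U(t,a)\le Cg_U(\lambda,a)$ when $a\notin U_1$. For $a\in U_1$, we have $g_U(\lambda,a)\ge c$ and $g_U(t,a)\le\log(\operatorname{diam}U/|t-a|)$. Thus $\int_0^\lambda g_U(t,a)\,dt\le Cg_U(\lambda,a)$ for all $a$. Integrating with respect to $\nu$ proves the claim. ∎

### B. Proof of Main Results

*Proof of Theorem 1.* We begin with part 1. Lemma 3 gives $\mathbb EV_{\tau_m}\le q^mV_0$. The nonnegative supermartingale $V_k$ therefore tends to zero almost surely. By optional stopping,

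$$\mathbb E[V_k\mathbf 1_{\{N_k=m\}}]\le\mathbb E[V_k\mathbf 1_{\{\tau_m\le k\}}]\le q^mV_0.$$

Summing gives $\mathbb E[q^{-N_k/2}V_k]\le CV_0$. By Jensen's inequality,

$$\mathbb E\log V_k\le\log(CV_0)-c\,\mathbb EN_k.$$

Proposition 1 and $V_k\asymp\mathcal E_k^2$ prove part 1.

For parts 2 and 3, we connect the Hessian to a singular one, for which there is no convergence at all. Let $0\prec H\prec LI$ have a simple smallest eigenvalue $\lambda$, with a unit eigenvector $p$ that has no zero entry. This holds for almost every $H$.

For $t\in[0,\lambda]$, all matrices $(H-tI)_{(i)}$ are positive definite. By Lemma 4 and compactness, Lemma 5 applies to $A=H-zI$ for all $z$ in some bounded domain $U\supset[0,\lambda]$.

Start the system of Lemma 5 at $X_0=(p,0,0)$, and put $F_k(z):=p^\top x_k$. This is a random polynomial in $z$. Since $(H-\lambda I)p=0$, we have $F_k(\lambda)=1$. On $U$, $\log|F_k|$ is bounded above by the integrable variable $C\sum_{l<k}\log(2+\|\xi_l\|)$. Fatou's lemma and Fubini's theorem then show that

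$$h_k(z):=\mathbb E\log|F_k(z)|$$

is subharmonic. It satisfies $h_k(\lambda)=0$ and, by Lemma 5, $h_k\le C\phi_n(k)$. Applying Lemma 6 to $h_k-C\phi_n(k)$ yields

$$\int_0^\lambda|h_k(t)|\,dt\le C\phi_n(k).$$

Now use the given $y_0,y_1$, the Hessian $H-tI$ and the initial point $x_0+\alpha p$. Denote the resulting $R_k$ by $R_k(t,\alpha)$. By linearity, $p^\top x_k=a+\alpha F_k(t)$, where the random number $a$ does not depend on $\alpha$. We have $\mathcal E_k\ge|p^\top x_k|$ and

$$\int_{-1}^1\log|a+\alpha F|\,d\alpha\ge2\log|F|-2.$$

Consequently, for every $t_0\in(0,\lambda)$,

$$\int_0^{t_0}\!\int_{-1}^1R_k(t,\alpha)\,d\alpha\,dt\le C\phi_n(k).\tag{9}$$

Choosing $H\succ\mu I$, $t_0=\lambda-\mu$ and $x_0=0$ proves part 2.

For part 3, take $t_0=\lambda/2$. By part 1, the integrand of (9) is bounded below, uniformly in $k$. Fatou's lemma gives $\liminf_kR_k/\phi_n(k)<\infty$ for almost every $(t,\alpha)$.

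Let $k_m$ be the first $k$ with $\phi_n(k)\ge2^m$. By (9), the series $\sum_m|R_{k_m}|/(m^22^m)$ is finite almost everywhere. Lemma 1 and Jensen's inequality show that $\mathbb E\log V_k$ is nonincreasing, so $R_k\le R_{k_m}+C$ for $k\le k_m$. Therefore

$$R_k=O\big(\phi_n(k)\log^2\phi_n(k)\big)$$

almost everywhere. Together with part 1, this proves both assertions of part 3 at $(H-tI,x_0+\alpha p)$, for almost every $(t,\alpha)$.

Finally, integrate the indicator of failure over $x_0$ and then over $H$, using translation invariance of Lebesgue measure. For almost every $t>0$, the assertions hold almost everywhere on $\{tI\prec H\prec(L-t)I\}\times\mathbb R^n$. Letting $t\downarrow0$ completes the proof. ∎

*Proof of Theorem 2.* We show that the ratios $r_k:=y_k/y_k^1$ contract at a rate independent of $\kappa$, while the gradient $G_k:=\nabla J(x_k)$ changes at rate $O(\kappa)$. Constants may depend on $J$ and $x_0$, but not on $\kappa,y_0,y_1$.

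As long as the first entries of $y$ are positive, (1) gives

$$y^1_{k+2}=(1-\beta)y^1_{k+1}+d_k,\qquad r^j_{k+2}=\vartheta_kr^j_{k+1}+(1-\vartheta_k)\xi_k^1\xi_k^jr_k^j,\tag{10}$$

where $\vartheta_k:=(1-\beta)y^1_{k+1}/y^1_{k+2}$. If all $|r_k^j|\le1$, Taylor expansion gives

$$d_k=\frac{\kappa}{\|r_k\|^2}\Big[(1-\rho\xi_k^1)G_k^1+\xi_k^1\sum_{j\ge2}(\xi_k^j-\rho)r_k^jG_k^j+O(y_k^1)\Big].\tag{11}$$

Define

$$3a:=1-\rho-(1+\rho)\sum_{j\ge2}\frac{|G_0^j|}{G_0^1}>0,\qquad Q_k:=(1+\rho)\sum_{j\ge2}\frac{|r_k^jG_k^j|}{G_k^1}.$$

Let $T$ be the first $k$ with $Q_k>1-\rho-2a$, and put $B:=4/\beta$. For small $\kappa$, we claim that all $k\le T$ satisfy

$$|r_k^j|,|r_{k+1}^j|\le1,\qquad0<y_k^1\le B\kappa G_k^1,\qquad0<y_{k+1}^1\le(B-1)\kappa G_k^1.\tag{12}$$

This holds at $k=0$. If it holds at some $k<T$, then (11) and the Lipschitz condition give

$$a\kappa G_k^1/n\le d_k\le2\kappa G_k^1,\qquad\|G_{k+1}-G_k\|\le C\kappa G_k^1.\tag{13}$$

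Hence $\vartheta_k\in(0,1)$ and $0<y_{k+2}^1\le(B-2)\kappa G_k^1$. With (10) and (13), this proves (12) at $k+1$. These bounds also show that $\vartheta_k\in[c,1-c]$ for $1\le k<T$.

For $j\ge2$, the quantity $M_k^j:=\max(|r_k^j|,|r_{k+1}^j|)$ is nonincreasing up to $T$. The sign $\xi_k^1\xi_k^j$ is fair and independent of $\mathcal F_k$. With conditional probability at least $1/4$, the two terms in the ratio recursion have nonpositive product at both steps $k$ and $k+1$. In that case $M_{k+2}^j\le(1-c)M_k^j$, provided $1\le k\le T-2$. Therefore

$$\mathbb E[M_k^j\mathbf 1_{\{k\le T\}}]\le Cq^{2k}$$

for some $q\in(0,1)$. By Markov's inequality and a union bound, there is $b=b(\delta)\ge1$ such that, with probability at least $1-\delta$,

$$|r_k^j|\le\min(1,bq^k)\qquad\text{for all }k\le T,\ j\ge2.$$

On this event, (13) implies for $k\le T$ that

$$Q_k\le\min(1,bq^k)\,e^{C\kappa k}\big[1-\rho-3a+2n(e^{C\kappa k}-1)\big].$$

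As $\kappa\to0$, the supremum of the right side over $k$ tends to $1-\rho-3a$. For small $\kappa$ we thus have $T=\infty$ on the event.

It follows that $\sum_k|y_k^j|\le Cb\kappa$ for $j\ge2$. These coordinates of $x_k$ therefore converge, to limits within $Cb\kappa$ of their initial values. Lemma 1 gives $D_k+K_k\to0$ almost surely, and $(v_k^1)^2\ge1/n$, so $\partial_1J(x_k)\to0$. By Assumption 1, $x_k^1$ converges too, and the limit of $x_k$ lies within $Cb\kappa$ of $\bar x$. This is less than $\delta$ for small $\kappa$. ∎

*Proof of Corollary 1.* Since $J$ is quadratic, dividing the trajectory by $s$ gives the trajectory from $(x_0,y_0,y_1)$ with parameter $\varepsilon/s$. Fix $k$ and let $s\to\infty$. By continuity, the rescaled trajectory converges to the one with $\varepsilon=0$ on the event that the latter has no $y_l=0$. In the first case this event has probability one. In the second it contains the event constructed in the proof of Theorem 2.

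If the asserted estimate held, Fatou's lemma would bound the expectation of $\mathcal E_k^2$ on this event by $Cq^k$, for $\varepsilon=0$. In the first case, Jensen's inequality would give $R_k\ge ck-C$. This contradicts Theorem 1(3), since $\phi_n(k)=o(k)$ for $n\ge3$. In the second case, the bound contradicts convergence to a nonzero limit with positive probability. ∎
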